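# The Price of Parallelising a Shuffle in External Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the shuffle step of MapReduce parallelises without loss in the parallel external memory model (PEM). We ask whether this holds for each individual shuffle, and show that it does not. We consider non-uniform CREW programs that permute indivisible elements stored in $n$ blocks of size $B$, using $P$ processors with caches of size $M$. They are compared with one processor whose cache holds $d=\min\{M/B,n/P\}$ blocks. Let $\lambda=\log_d n$.

For $d\ge\log n$, every permutation can be parallelised with $O(\sqrt\lambda)$ times the total number of I/Os, and serialised with an inverse-Ackermann overhead. The first factor is optimal up to $O(\log\log n)$, provided that $B\ge\log^2 n$, $\log d\ge\log^{2/3}n$ and $n/P\le d^{\sqrt\lambda}$. In this range there are shuffles that take a constant number of scans on one processor but $\Omega(\sqrt\lambda/\log\log n)$ scans in parallel.

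## 1 Introduction

The shuffle step moves the intermediate pairs of a MapReduce round from the mappers to the reducers. Greiner and Jacob [9] determined its worst-case parallel I/O-complexity. For $H$ pairs in $n=H/B$ blocks, their bounds involve logarithms to the base $d=\min\{M/B,n/P\}$. Apart from an additive term $\log P$, these are the sequential bounds for a cache of $d$ blocks, divided by $P$.

This compares one worst case with another. A key pattern with structure can be much cheaper to shuffle than the worst case, and the bounds leave open whether such a saving survives parallelisation.

**Individual shuffles.** For non-parallel map and reduce functions, fixing the key pattern and the layouts turns the shuffle into a permutation $\pi$. Let $T_P(\pi)$ be the least number of parallel I/Os that perform $\pi$. Let $T_1(\pi)$ be the least number of I/Os for one processor with a cache of $d$ blocks. We study the ratio $P\,T_P(\pi)/T_1(\pi)$.

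Write $\lambda=\log_d n$. The scanning and sorting bounds place the ratio between $\Omega(1/\lambda)$ and $O(\lambda)$. One might expect it to be constant, because no element depends on any other. However, elements share blocks, and a program that waits for its blocks to fill up may have long chains of dependent I/Os. We show that such chains can be essential.

**Related work.** The external memory model and the complexity of permuting are due to Aggarwal and Vitter [1]. Arge et al. [3] introduced the PEM, in which permuting has worst-case complexity $\Theta(\min\{H,n\lambda\}/P)$ [8,9]. Tight bounds for individual permutations are known for special classes, such as affine maps of the address bits [5].

Jacob, Lieber and Sitchinava [11], referring to [8], point out that Brent's scheduling principle does not hold in general in the PEM. Sajith, Panda and Senko [15] use such a principle for self-simulating variants of the model. Dehne et al. [6] simulate coarse-grained parallel algorithms in external memory. These works concern reducing the number of processors. We know of no earlier permutation for which $P\,T_P/T_1$ is shown to be unbounded when each processor has enough data to absorb the $\log P$ term.

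Like [1,9], we assume indivisible elements. Without this assumption, coding can speed up data movement in external memory [13].

**Our contribution.** Table 1 summarises the results. The lower bound requires

$$B\ge\log^2 n,\qquad \log d\ge\log^{2/3}n,\qquad n/P\le d^{\sqrt\lambda}.\tag{1}$$

The last condition holds whenever the data fits into the $P$ caches together.

| Comparison | $P\,T_P/T_1$ | Range |
|---|---|---|
| Worst case against worst case [8,9] | $\Theta(1)$ | |
| Every permutation (Theorem 1) | $\Omega(1/\alpha(d))$ and $O(\sqrt\lambda)$ | $d\ge\log n$ |
| Some permutation (Theorem 2) | $\Omega(\sqrt\lambda/\log\log n)$ | (1) |

*Table 1. Parallel against sequential I/Os. Here $\alpha$ is the inverse Ackermann function.*

For example, let $B=d=2^{\log^{2/3}n}$, $M=B^2$ and $P=H/M$. Both machines then have the same tall cache, and the largest ratio is $(\log n)^{1/6-o(1)}$.

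The counting and potential arguments of [1,9] charge a parallel I/O like $P$ sequential ones, so they do not detect this gap. Our proof shows instead that a fast parallel program must encode the same information many times over in the addresses it reads.

Two ingredients are adapted from other areas. Compression from a random sample of memory accesses is the cell sampling technique [12,14]. Our network has jumps on all length scales, like the depth-robust graphs of Erdős, Graham and Szemerédi [7]. That an acyclic graph of this kind looks almost symmetric to an ordering with few levels is known from the maximum acyclic subgraph problem [4,10].

**Outline.** Section 2 describes the model, and Section 3 gives the two simulations. Section 4 constructs the hard shuffle and reduces the lower bound to Proposition 3, which is proved in Appendix A.

## 2 The parallel external memory model

In one *step*, or parallel I/O, each of $P$ processors may move one block of $B$ elements between its cache of size $M$ and a shared external memory. Reads may be concurrent and writes are exclusive (CREW). Elements can be moved, copied and deleted. A program may depend arbitrarily on $\pi$.

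Input and output occupy separate areas of $n$ blocks, so $T_1\ge n$ and $T_P\ge n/P$. We take $n$ and $d$ to be integers, with $n$ sufficiently large and $d\ge\log n$. In particular, $\lambda\le d$. Logarithms are binary.

We use the following bound for merge sort ([3,8]; see [11, Lemma 19]). Any permutation of the elements of $n'\ge P$ blocks takes $O(\frac{n'}{P}\max\{1,\log_{d'}n'\})$ steps, where $d'=\max\{2,\min\{M/B,n'/P\}\}$.

**Normalisation.** A *phase* of a processor is a sequence of steps that begins and ends with an empty cache. Consider a program with at most $\lambda n/P$ steps. At the cost of a factor 3 in time, we may assume that it consists of phases of at most $d^2$ steps:

- If $d=n/P$, the whole program has at most $\lambda d\le d^2$ steps.
- If $d=M/B$, each processor writes out and reloads its cache after every $d$ steps.

The second transformation also cuts an optimal sequential program into $\lceil T_1/d\rceil$ phases of at most $3d$ I/Os each, with at most $3T_1$ I/Os in total.

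We regard every write as creating a new block. Tracing an element back from its output cell gives a sequence of blocks that starts in the input. A *hop* is the passage from one of these blocks to the next. It consists of a read and a later write in the same phase. Each write ends at most $B$ hops.

## 3 Upper bounds for a given shuffle

**Theorem 1.** *If $d\ge\log n$, then every permutation satisfies*
$$P\,T_P=O(\sqrt\lambda)\cdot T_1\qquad\text{and}\qquad T_1=O(\alpha(d))\cdot P\,T_P .$$

### From one processor to many

Take an optimal sequential program, cut into phases as above, and let $r=\lceil\sqrt\lambda\rceil$. An element is *light* if it makes at most $r$ hops, and *heavy* otherwise. There are at most $3BT_1/r$ heavy elements.

**Light elements.** A phase is a fixed rule that copies cells of the blocks it reads to cells of the blocks it writes. Distribute the phases evenly over the processors and execute all of them in each of $r$ rounds. A round writes fresh versions of all blocks. It reads the input blocks and the versions from the previous round, with dummies in place of missing versions.

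By induction, the cell that an element reaches with its $i$th hop is correct from round $i$ on. Hence all light elements are delivered. Since $P\le T_1/d$, each round takes $O(T_1/P)$ steps.

**Heavy elements.** Each processor scans its share of the input and packs the heavy elements into blocks. With padding, this gives $n'=\lceil3T_1/r\rceil+P=O(T_1/r)$ blocks. Permute them into output order, starting a new block for each processor's share of the output.

We have $n'/P\ge3d/r\ge\sqrt d$ and $\log n'=O(\log n)$, so this takes $O(\lambda T_1/(rP))$ steps. One more scan inserts the heavy elements into the output. The total is $O((r+\lambda/r)T_1/P)=O(\sqrt\lambda\,T_1/P)$.

### From many processors to one

We use the following result of Yao [17] and of Alon and Schieber [2]. There is a set of $O(q)$ forward arcs on $\{1,\dots,q\}$ such that any $i<j$ are joined by a directed path of $O(\alpha(q))$ arcs.

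If $P\,T_P>\lambda n$, sequential merge sort proves the claim. Otherwise, normalise an optimal parallel program. For each phase, of $q\le d^2$ steps say, place such arcs on its steps and create one file per arc. The phase contains at most $qB$ hops. Route each of them along $O(\alpha(q))$ arcs from its read to its write. The files of the phase then have $O(q\alpha(q))$ blocks in total.

The single processor handles the steps of all processors in order of time. For one step of one processor, it reads the files of the incoming arcs and the block read in that step, if any. It rearranges their contents into the files of the outgoing arcs and the block written in that step, if any.

This involves $s=O(d^3)$ blocks, so merge sort needs a constant number of passes and $O(s)$ I/Os. Summing over all steps gives $O(\alpha(d^2))\cdot P\,T_P=O(\alpha(d))\cdot P\,T_P$. This proves Theorem 1. ∎

## 4 Lower bound for a given shuffle

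**Theorem 2.** *Under (1), there is a permutation with*
$$T_1=O(n)\qquad\text{and}\qquad T_P=\Omega\!\left(\frac nP\cdot\frac{\sqrt\lambda}{\log\log n}\right).$$

Each element will follow a walk of length $\Theta(\sqrt\lambda)$ in an acyclic network with $O(n)$ edges. One processor can handle the nodes in topological order and use one block per edge. If all walks advance simultaneously, each edge has to be served about $\sqrt\lambda$ times. The difficulty is that a program need not follow the network at all.

**Parameters.** Put $\ell=\log n$ and $L=\lceil\sqrt\lambda\rceil$. We may assume $L\ge\log\ell$, since otherwise the identity permutation proves the theorem. For a small constant $\varepsilon\le1/100$, let

$$T=\left\lfloor\frac{\varepsilon nL}{P\log\ell}\right\rfloor,\qquad h=\left\lfloor\frac{L^2}{\log\ell}\right\rfloor,\qquad k=\lfloor d/4\rfloor,\qquad Z=\lceil n^{1/4}\rceil .$$

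We rule out normalised programs with at most $T$ steps. By the scanning bound, we may assume $T\ge n/P$. Let $R$ be the power of two with $W:=ZRk\in(n/2,n]$. From (1) and $\log d=\Theta(\ell/L^2)$ we obtain

$$L=O(\ell^{1/6}),\quad \log R=(\tfrac34-o(1))\ell,\quad d^hk^L=n^{o(1)},\quad 2^{L^3}=k^{o(1)},\quad \log T=O(\ell/L).\tag{2}$$

All asymptotic terms are uniform over the admissible parameters as $n\to\infty$. Their constants do not depend on $\varepsilon$.

**Networks.** Let $\gamma=\sum_{y=1}^{Z-1}1/y=\Theta(\ell)$. Fix a map $\Delta:[R]\to\{1,\dots,Z-1\}$ that takes each value $y$ with a relative frequency $w_y$ satisfying $|w_y-1/(\gamma y)|\le1/R$.

The nodes of a *network* are the triples $(z,r,x)$ of a *group* $z\in\{0,\dots,Z-1\}$, a *layer* $r\in\{1,2,3\}$ and a *row* $x\in[R]$. The network is specified by a permutation $\sigma_{z,r,j}$ of $[R]$ for each $z$, $r$ and *port* $j\in[k]$. The edge that leaves $(z,r,x)$ through port $j$ has the *value* $x'=\sigma_{z,r,j}(x)$. It leads to

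$$(z,r+1,x')\ \text{ if } r<3,\qquad (z+\Delta(x')\bmod Z,\,1,\,x')\ \text{ if } r=3 .$$

Every node has one incoming and one outgoing edge per port. An edge belongs to the group and layer of its tail, so each layer has $W$ edges. The edges of layer 2 are *middle edges*.

A *walk* starts in layer 1 and has $3L$ edges. In a uniformly random walk, each edge is uniform in its layer. A walk is *forward* if it never wraps around modulo $Z$. A given jump wraps with probability $\sum_y w_y\,y/Z=O(1/\ell)$, so a $1-o(1)$ fraction of the walks is forward. A forward walk visits nodes in increasing lexicographic order.

**Abstraction.** We name the blocks of a program as follows. The $n$ input blocks have *time* 0. The block that processor $p$ may write in step $t$ is named $(p,t)$ and has time $t$. A *skeleton* consists of:

- For each step $t\le T$, a list $\Sigma_t$ that gives the block of time less than $t$ read by each processor, if any. No block is read more than $d$ times in total.
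- At most $2n$ *source pairs* and at most $2n$ *sink pairs*, each of the form (block, node). No block occurs in more than two sink pairs.

A hop of the skeleton from $f$ to $(p,t')$ is a read of $f$ by $p$ in a step $t$ with $t<t'\le t+d^2$. A *route* is a sequence of at most $h$ consecutive hops, possibly none. At most $d^3$ hops leave a block. By (2), a route is therefore specified by $o(\ell)$ bits, given its first block and any subset of the reads that includes its own.

A skeleton *connects* a forward walk from $u$ to $v$ if there is a route from a block $f$ to a block $f'$ such that $(f,u)$ is a source pair and $(f',v)$ is a sink pair.

**Proposition 3.** *If $\varepsilon$ is sufficiently small, there is a network in which no skeleton connects more than $3/4$ of the walks.*

*Proof of Theorem 2.* In this network, draw $H'=\lfloor WB/(4L)\rfloor$ forward walks independently and uniformly. With probability $1-o(1)$, both of the following hold.

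- No edge is used by more than $B$ of the walks. Indeed, the expected number is at most $B/3$, and $B\ge\ell^2$, so the Chernoff bound and a union bound apply.
- No skeleton connects more than $0.8H'$ of the walks. For one skeleton, this fails with probability $e^{-\Omega(H')}=e^{-\Omega(n\ell^2/L)}$. There are $2^{O(nL\ell)}$ skeletons, and $L^2=o(\ell)$.

Fix such a sample and create one element per walk. These elements occupy the first $H'$ cells, sorted by start node in the input and by end node in the output. Thus start nodes act as mappers and end nodes as keys. The other $H-H'$ elements keep their positions.

A single processor visits the nodes in lexicographic order. At each node, it reads one block per incoming edge and the at most $kB$ elements that start there. It writes one block per outgoing edge and appends the elements that end there to the output. This needs $2k+O(1)\le d$ blocks of cache. Including the copying of the other elements, we get $T_1=O(n)$.

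Now suppose that a normalised parallel program takes at most $T$ steps. Form a skeleton from its reads, omitting all reads of blocks that are read more than $d$ times. Pair each input block with the start nodes of its elements. Pair each final output block with those end nodes of its elements at which at least $B$ sampled walks end. Since the layouts are sorted, there are at most $n+ZR\le2n$ pairs of each kind, and at most two sink pairs per block.

The walk of an element is connected unless one of the following occurs.

- The element makes more than $h$ hops. This affects at most $BPT/(h+1)\le9\varepsilon H'$ elements.
- It uses an omitted read. This affects at most $BPT/d=o(H')$ elements.
- Fewer than $B$ sampled walks share its end node. This affects at most $ZRB=o(H')$ elements.

So the skeleton connects more than $0.8H'$ of the walks, a contradiction. Hence either $3T_P>T$, or $T_P>\lambda n/P$ and the normalisation does not apply. Both cases give the bound. ∎

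## 5 Conclusion

For indivisible elements and the range (1), the largest loss from parallelising a permutation lies between $\Omega(\sqrt\lambda/\log\log n)$ and $O(\sqrt\lambda)$. The loss is caused by the sharing of blocks, and it persists with unbounded parallel caches. For $d\ge\log n$, the gain from parallelising is at most an inverse-Ackermann factor.

We have not closed the gap of $\log\log n$, which arises in Appendix A.4. Because of it, Theorem 2 gives no separation for $d=n^{\Omega(1)}$. It also remains open whether the separation holds for small $d$, and whether the factor $\alpha(d)$ is necessary.

## References

1. A. Aggarwal, J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM* 31(9), 1988.
2. N. Alon, B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
3. L. Arge, M. T. Goodrich, M. Nelson, N. Sitchinava. Fundamental parallel algorithms for private-cache chip multiprocessors. *SPAA*, 2008.
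4. M. Charikar, K. Makarychev, Y. Makarychev. On the advantage over random for maximum acyclic subgraph. *FOCS*, 2007.
5. T. H. Cormen, T. Sundquist, L. F. Wisniewski. Asymptotically tight bounds for performing BMMC permutations on parallel disk systems. *SIAM J. Comput.* 28(1), 1998.
6. F. Dehne, W. Dittrich, D. Hutchinson, A. Maheshwari. Bulk synchronous parallel algorithms for the external memory model. *Theory Comput. Syst.* 35, 2002.
7. P. Erdős, R. L. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Comput. Math. Appl.* 1, 1975.
8. G. Greiner. *Sparse Matrix Computations and their I/O Complexity*. Dissertation, TU München, 2012.
9. G. Greiner, R. Jacob. The efficiency of MapReduce in parallel external memory. arXiv:1112.3765, 2011.
10. V. Guruswami, R. Manokaran, P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *FOCS*, 2008.
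11. R. Jacob, T. Lieber, N. Sitchinava. On the complexity of list ranking in the parallel external memory model. *MFCS*, 2014; arXiv:1406.3279.
12. K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. *FOCS*, 2012.
13. B. Li, Z. Li, S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.
14. R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
15. G. Sajith, M. K. Panda, R. Senko. Sorting in PRAM, parallel comparison model and parallel external memory model. arXiv:2611.04914, 2026.
16. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
17. A. C. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.

## Appendix A: Proof of Proposition 3

We first show that routes have to imitate the walks they connect (A.1). A time interval in which many edges of a group are imitated must then reveal much of that group (A.2). A fast program needs many such intervals per group (A.3), but its reads carry too little information to provide them (A.4).

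Several times we use that $\log R!\ge R(\log R-2)$.

### A.1 Milestones

**Lemma 4.** *For all but an $o(1)$ fraction of the networks, every skeleton admits sets $F(e)$ of $k^{o(1)}$ blocks, one for each edge $e$, with the following properties.*

1. *Each block belongs to $n^{o(1)}$ of the sets.*
2. *Apart from at most a tenth of all walks, each connected walk $e_1,\dots,e_{3L}$ has a route that passes through blocks $g_1\in F(e_1),\dots,g_{3L}\in F(e_{3L})$ in this order. Consecutive blocks $g_i$ may coincide.*

We call $g_i$ the *milestone* of $e_i$ on this route.

*Proof.* Fix a connecting route for each connected walk, and let $g_0$ be its first block. Put
$$b_0=2,\qquad s_i=b_{i-1}\ell^{h+2},\qquad b_i=(h+1)s_i .$$
Since $\ell^h\le2^{L^2}$ and $\ell\le2^L$, we have $b_{3L}=2^{O(L^3)}=k^{o(1)}$.

**Construction.** We proceed in stages $i=1,\dots,3L$, discarding some walks in each. The *remainder* of a surviving walk is the part of its route from $g_{i-1}$ on. For an edge $e$, consider the remainders of the surviving walks with $e_i=e$.

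If $s_i$ of them are pairwise block-disjoint, call $e$ *scattered* and discard all these walks. Otherwise, let $F_i(e)$ be the union of a maximal disjoint family. This set has at most $b_i$ blocks and meets every such remainder. Choose $g_i$ in the intersection. For scattered edges, $F_i(e)$ is empty. Finally, put $F(e)=\bigcup_iF_i(e)$.

A block lies on the fixed routes of only $n^{o(1)}$ walks, because the rest of the route, a sink pair and the $3L$ ports determine the walk. This gives property 1.

Property 2 holds if every stage has at most $W/(30L)$ scattered edges. Suppose that stage $i$ has more. We show that the network then has a short description.

**Sampling.** For $i=1$, let the *anchors* be the source pairs. For $i>1$, let them be the pairs $(f,\text{head of }e')$ with $f\in F_{i-1}(e')$. There are at most $b_{i-1}n$ anchors. Independently sample each anchor with probability $1/(b_{i-1}\ell)$, and each read and each sink pair with probability $1/\ell$. The expected size of the sample is $O(nL/\ell)$.

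A surviving walk is *sampled* if the sample contains the anchor $(g_{i-1},\text{tail of }e_i)$, the reads of its remainder and its sink pair. This has probability at least $1/s_i$, independently for disjoint remainders. So each scattered edge is the $i$th edge of a sampled walk with probability at least $1-1/\mathrm e$.

By Markov's inequality, applied to the uncovered edges and to the sample size, some sample of size $O(nL/\ell)$ covers a quarter of the scattered edges in this way. Writing it down takes $O(nL)$ bits.

Take one sampled walk for each covered edge, and sort these walks by anchor. Go through their suffixes $e_i,\dots,e_{3L}$. Keep a suffix if it contains a *new* edge, that is, one not on a previously kept suffix. The kept suffixes contain all covered edges, so their number is $q\ge W/(360L^2)$.

**Description.** Write down $i$, the sample and, in unary, the number of kept suffixes at each sampled anchor. For each kept suffix, write its remainder, its sink pair, its ports and the position of its last new edge. These take $o(\ell)$ bits. Then write the values of its other new edges. At the end, write the values of all remaining edges.

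The decoder follows a suffix from the node of its anchor up to the last new edge. It finds the end node from the route and the sink pair. From there it walks backwards along known edges, which is possible because each node has one incoming edge per port and a forward walk repeats no edge. This yields the head, and hence the value, of the last new edge.

Since $L^3=o(\ell)$, the length of the description is at most
$$3W\log R+O(nL)-q(\log R-o(\ell))\le3W\log R-\Omega(n\ell/L^2).$$
There are at least $2^{3W(\log R-2)}$ networks, so only an $o(1)$ fraction has such a description. ∎

### A.2 Busy intervals

Fix sets $F(e)$ as in Lemma 4, and let $J$ be an interval of times. A middle edge $e$ has $k^2$ pairs $(e^-,e^+)$ such that $e^-,e,e^+$ is a path.

- A pair is *linked in $J$* if some route from a block of $F(e^-)$ to a block of $F(e^+)$ has the times of all its blocks in $J$.
- $J$ *serves* $e$ if at least $k^2/L^3$ pairs of $e$ are linked in $J$.
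- $J$ is *busy for $z$* if it serves more than a quarter of the $kR$ middle edges of group $z$.

All three properties are preserved when $J$ grows. Write $X_z=(\sigma_{z,2,j})_{j\in[k]}$ and $\Sigma_J=(\Sigma_t)_{t\in J}$.

**Lemma 5.** *If $J$ is busy for $z$, then $X_z$ can be decoded from $\Sigma_J$ and a string of $kR\log R-kR\ell/12$ bits. If $|J|=1$, the string alone suffices.*

*Proof.* The linked pairs of a served edge form a bipartite graph of maximum degree at most $k$. They therefore contain a matching of size at least $k/L^3$.

Sample each edge of layers 1 and 3 of the group independently with probability $k^{-1/3}$. A served edge has a linked pair with both members sampled with probability at least $1-\exp(-k^{1/3}/L^3)=1-o(1)$. So some sample of $O(k^{2/3}R)$ edges contains a linked pair for each of $kR/8$ middle edges. Mark these middle edges, using $kR$ bits.

For each sampled edge $e^-$ of layer 1, list its head and $F(e^-)$. For each sampled edge $e^+$ of layer 3, list its tail and $F(e^+)$. This takes $k^{2/3+o(1)}R$ bits.

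For each marked edge $e$, specify:

1. $e^-$, among the at most $k$ listed edges that end at the tail of $e$;
2. a block of $F(e^-)$ and the linking route, all of whose reads are in $\Sigma_J$;
3. $e^+$, among the $n^{o(1)}$ listed edges whose set contains the last block of the route.

These $o(\ell)$ bits determine the head of $e$. Write the values of the unmarked middle edges in full. The total is
$$kR\log R-\tfrac{kR}{8}\left(\tfrac34-o(1)\right)\ell+O(kR)\le kR\log R-kR\ell/12 .$$
If $|J|=1$, the linking routes have no hops, so $\Sigma_J$ is not used. ∎

**Typical networks.** Let $A_{z,r}$ be the average of the $k$ permutation matrices of group $z$ and layer $r$. Let $U$ be the $R\times R$ matrix with all entries $1/R$, and put $\beta=k^{-1/3}$. A network is *typical* if

- the conclusion of Lemma 4 holds,
- no $X_z$ can be decoded from a string alone as in Lemma 5, and
- $\|A_{z,r}-U\|\le\beta$ in the operator norm, for all $z$ and $r$.

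A $1-o(1)$ fraction of the networks is typical. The second condition fails with probability $Z\,2^{-\Omega(kR\ell)}$. For the third, we use the matrix Bernstein inequality [16]: independent $R\times R$ matrices $Y_1,\dots,Y_k$ of mean zero and norm at most 1 satisfy
$$\Pr\Big[\big\|\textstyle\sum_jY_j\big\|\ge t\Big]\le2R\exp\!\big(-t^2/(2k+2t/3)\big).$$
Take $t=k^{2/3}$ and a union bound over $z$ and $r$.

In a typical network, no single time is busy. For each group $z$, cut $\{0,\dots,T\}$ greedily from the left into maximal intervals that are not busy. We call these the *parts* of $z$. Let $S_z$ be the set of their first points, and put
$$\kappa=\frac1Z\sum_z|S_z| .$$
By maximality, every interval that contains two points of $S_z$ is busy for $z$.

### A.3 A lower bound on the number of parts

**Lemma 6.** *If a skeleton connects more than $3/4$ of the walks of a typical network, then $\kappa=\Omega(L)$.*

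*Proof.* We may assume $\kappa\le L$. Take a uniformly random walk, and let $z_0,\dots,z_L$ be its groups. For $i<L$, *visit $i$* consists of its three edges $e^-,e,e^+$ in $z_i$.

**A clock.** Put $\tau_0=0$. If $\tau_i=T+1$, put $\tau_{i+1}=T+1$. Otherwise, let $J$ be the part of $z_i$ that contains $\tau_i$, and put
$$\tau_{i+1}=\begin{cases}\min J&\text{if $J$ serves the middle edge of visit $i$,}\\ \max J+1&\text{otherwise.}\end{cases}$$

Call visit $i$ *exceptional* if $(e^-,e^+)$ is linked in a part of $z_i$ that does not serve $e$. Given $e$, this pair is uniform. So the probability that some visit is exceptional is at most $L\cdot\kappa/L^3\le1/L$.

Consider a walk that has milestones and no exceptional visit. Let $t^-\le t^+$ be the times of the milestones of $e^-$ and $e^+$ in visit $i$. We claim that $\tau_{i+1}\le t^+$. By induction, $\min J\le\tau_i\le t^-$, which settles the case that $J$ serves $e$. Otherwise the pair is not linked in $J$, so $t^+>\max J$.

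It follows that the clock stays at most $T$ with probability at least $3/4-1/10-1/L\ge1/2$.

**Mixing.** Condition on $z_i=z$, and consider the edge of layer $r$ in visit $i$. Let $\mathcal E$ be an event determined by the walk before this edge. The row of the tail is uniform. If $\phi(x)\in[0,1]$ is the probability of $\mathcal E$ given row $x$, then $\Pr[\mathcal E,\text{ value }x']=(A_{z,r}\phi)(x')/R$. By the Cauchy–Schwarz inequality,
$$\sum_{x'}\big|\Pr[\mathcal E,\text{ value }x']-\Pr[\mathcal E]/R\big|\le\beta.\tag{3}$$

Now let $i$ be uniform in $\{0,\dots,L-1\}$. Given $z_i=z$, let $\mu_z$ be the distribution of $\tau_i$ and $\nu_z$ that of $\tau_{i+1}$. A part $J$ is not busy, so (3) for layer 1 gives
$$\Pr[\tau_i\in J\text{ and $J$ serves }e\mid z_i=z]\le\mu_z(J)/4+\beta.\tag{4}$$

Let $Q$ be the $Z\times Z$ circulant matrix with $Q(z,z+y)=w_y$ and zero diagonal. Apply (3) for layer 3 to the $|S_z|+1$ possible values of $\tau_{i+1}$. The distributions of $(z_i,\tau_i)$ and $(z_{i+1},\tau_{i+1})$ differ by at most $2/L$ in the 1-norm, because $i$ is uniform. Hence
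$$\frac1Z\sum_{z'}\Big\|\mu_{z'}-\sum_zQ(z,z')\nu_z\Big\|_1\le\frac2L+\beta(\kappa+1)=O(1/L).\tag{5}$$

For distributions $\mu,\nu$ of times, define
$$\langle\mu,\nu\rangle=\sum_{s,t}\mu(s)\nu(t)\operatorname{sgn}(t-s),\qquad\text{and put}\quad\Phi=\frac1Z\sum_z\langle\mu_z,\nu_z\rangle .$$
We bound $\Phi$ from both sides.

**Lower bound on $\Phi$.** Given $z_i=z$, draw two independent copies of $(\tau_i,\tau_{i+1})$. Let $s$ be the first component of one copy, and let $(s',t)$ be the other copy. Then $\langle\mu_z,\nu_z\rangle$ is the expectation of $\operatorname{sgn}(t-s)$. For this comparison, treat $T+1$ as an extra part.

If $s'$ lies in a later part than $s$, the sign is $+1$. An earlier part is equally likely, so these two cases together contribute at least 0. If $s=s'=T+1$, the sign is 0. If both lie in the same ordinary part $J$, the sign is $+1$ unless $J$ serves the edge of the second copy. By (4),
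$$\langle\mu_z,\nu_z\rangle\ge\sum_J\mu_z(J)\Big(\mu_z(J)-2\big(\mu_z(J)/4+\beta\big)\Big)\ge\frac12\sum_J\mu_z(J)^2-2\beta .$$
There are $Z\kappa$ pairs $(z,J)$ with $J$ an ordinary part, and their values $\mu_z(J)$ sum to at least $Z/2$. The Cauchy–Schwarz inequality gives $\Phi\ge1/(8\kappa)-2\beta$.

**Upper bound on $\Phi$.** The eigenvalues of the circulant $Q-Q^{\mathsf T}$ have absolute value $2|\sum_yw_y\sin(y\varphi)|$ for real $\varphi$. It is classical that the sums $\sum_{y=1}^m\sin(y\varphi)/y$ are bounded uniformly in $m$ and $\varphi$. Therefore
$$\|Q-Q^{\mathsf T}\|=O(1/\gamma+Z/R)=O(1/\ell).$$

For a dyadic interval $I$, let $u_I(z)$ and $v_I(z)$ be the masses of $\nu_z$ on its left and right half. Two distinct times lie in different halves of exactly one dyadic interval, so
$$\sum_{z,z'}Q(z,z')\langle\nu_z,\nu_{z'}\rangle=\sum_Iu_I^{\mathsf T}(Q-Q^{\mathsf T})v_I .$$
On each of the $O(\log T)$ dyadic levels, $\sum_I(\|u_I\|_2^2+\|v_I\|_2^2)\le Z$. With (5) and (2), this yields
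$$\Phi\le O\!\left(\frac{\log T}{\ell}\right)+O(1/L)=O(1/L).$$
Since $\beta=o(1/L)$, the two bounds imply $\kappa=\Omega(L)$. ∎

### A.4 An upper bound on the number of parts

The busy intervals of different groups can overlap arbitrarily. We first reduce to *laminar* families, in which any two intervals are nested or disjoint.

Write times with $2^g$ bits, where $g=O(\log\ell)$. For $1\le i\le g$, divide the bit positions into aligned *digits* of $2^i$ bits. A member of $\mathcal L_i^-$ is obtained by choosing a digit, fixing all more significant digits, and bounding the chosen digit from above. Define $\mathcal L_i^+$ in the same way, with a bound from below. Let $\mathcal D$ be the family of dyadic intervals. Each of these families is laminar and contains the whole range of times.

For a set $S$ of times, let $N(\mathcal L,S)$ be the number of members of $\mathcal L$ that are minimal among those containing at least two points of $S$.

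**Lemma 7.** *Every nonempty set $S$ of times satisfies*
$$|S|-1\le(4g+6)\,N(\mathcal D,S)+\sum_{i=1}^g\big(N(\mathcal L_i^-,S)+N(\mathcal L_i^+,S)\big).$$

*Proof.* Assume $|S|\ge2$. The compressed binary trie of $S$ has $|S|-1$ inner nodes. Exactly $N_0=N(\mathcal D,S)$ of them have two leaf children, and $N_0-1$ have none. The others form at most $2N_0$ descending chains.

In one chain, consider the $r$ nodes whose left child is a leaf. Let $x_1<\dots<x_r$ be these leaves, and let $j_1>\dots>j_r$ be the bit positions at which they branch off. The digits of all sizes form a binary hierarchy. Hence at least $r-1$ digits contain two of these positions, and at most $g$ of them contain $j_1$.

Take any other such digit, of size $2^i$ say. Let $j_a,j_{a+1}$ be the two highest of the positions in it. Then $a\ge2$, and $j_{a-1}$ lies above the digit. Let $I\in\mathcal L_i^-$ consist of the times that agree with $x_{a+1}$ above the digit and do not exceed it in the digit.

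We claim that $I\cap S=\{x_a,x_{a+1}\}$. Both points lie in $I$. Every point of $I\cap S$ agrees with $x_{a+1}$ at all positions $\ge j_{a-1}$, and the only smaller point of $S$ that does so is $x_a$. A larger point of $S$ first differs from $x_{a+1}$ at a position $\ge j_{a+1}$, so it lies outside $I$.

Thus $I$ contains a minimal member with exactly these two points. For fixed $i$, different chains and digits give different pairs. Summing over the chains,
$$\sum r\le2N_0(g+1)+\sum_iN(\mathcal L_i^-,S).$$
The same holds for right leaves and $\mathcal L_i^+$. Adding the fewer than $2N_0$ other inner nodes proves the lemma. ∎

**Lemma 8.** *Suppose that a skeleton and sets $F(e)$ are fixed for every typical network. Then some typical network has $\kappa\le1+O(\varepsilon L)$.*

*Proof.* The tuple $(S_z)_z$ has at most $2^{Z(T+1)}$ values. So a fraction at least $2^{-D}$ of all networks is typical and shares the same tuple, where $D=Z(T+1)+1\le kR$. Draw a network uniformly from this set.

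Now $X_z$ and $\Sigma_t$ are random variables, while the sets $S_z$ are fixed. For $t\notin\{1,\dots,T\}$, let $\Sigma_t$ be empty. Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information.

Any collection of the permutations has entropy within $D$ of its maximum. Hence, for disjoint sets $G,G'$ of groups,
$$\mathsf H(X_G\mid X_{G'})\ge|G|\,kR(\log R-2)-D .$$
If $J$ contains two points of $S_z$ for every $z\in G$, Lemma 5 bounds each $\mathsf H(X_z\mid\Sigma_J)$. We obtain
$$\mathsf I(X_G;\Sigma_J\mid X_{G'})\ge\theta|G|,\qquad\text{where }\theta=kR\ell/13.\tag{6}$$

Let $\mathcal L$ be one of the laminar families, with all singletons added. For $J\in\mathcal L$, put
$$G(J)=\{z:|S_z\cap J|\ge2\},\qquad\Psi(J)=\mathsf H(\Sigma_J\mid X_{G(J)}).$$
If $J$ is not a singleton, its children $J_1,\dots,J_m$ partition it. Put $G'=\bigcup_aG(J_a)$ and $G=G(J)\setminus G'$. By (6), and since conditioning does not increase entropy,
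$$\Psi(J)=\mathsf H(\Sigma_J\mid X_{G'})-\mathsf I(X_G;\Sigma_J\mid X_{G'})\le\sum_a\Psi(J_a)-\theta|G| .$$

The set $G$ consists of the groups $z$ for which $J$ is counted in $N(\mathcal L,S_z)$. Summing over $\mathcal L$ gives
$$\theta\sum_zN(\mathcal L,S_z)\le\sum_t\mathsf H(\Sigma_t)=O(PT\ell).$$
Since $Z\theta=\Theta(n\ell)$, the average of $N(\mathcal L,S_z)$ over $z$ is $O(PT/n)$. Lemma 7 now yields $\kappa\le1+O(g\,PT/n)\le1+O(\varepsilon L)$. ∎

### A.5 Combining the bounds

Suppose that Proposition 3 fails. For every typical network, fix a skeleton that connects more than $3/4$ of the walks, together with sets $F(e)$ from Lemma 4.

By Lemma 6, all these networks have $\kappa\ge c_1L$. By Lemma 8, one of them has $\kappa\le1+c_2\varepsilon L$. The constants $c_1,c_2>0$ do not depend on $\varepsilon$, and $L\ge\log\log n$. For $\varepsilon<c_1/(2c_2)$ and large $n$, this is a contradiction. ∎
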